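# Cancelling Poisson noise with dendritic bursts: a sum rule and optimal connectivity for dendrite-targeting networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pyramidal cell's apical dendrite can turn a somatic spike into a burst. In the compartmental network model of Teasley and Ocker, recurrent synapses that target only the dendrite cannot move a single somatic event: the events remain independent Poisson processes. We ask how much of that noise such synapses can remove from the network's output. We prove a sum rule that bounds the output covariance spectrum for every network size and connectivity. We then construct networks with equal somatic rates and tuned, instantaneous synapses that approach this bound. The population-averaged output of $N$ cells can have variance of order $N^{-2}$. For a linear readout $W$ in which $(W^TW)^{1/2}$ has constant diagonal, the least variance at a fixed rate is the squared nuclear norm of $W$ divided by $N$, up to a logarithmic factor. For Gaussian readouts of dimension $o(N)$ with no dominant mode, at mean burst probability $1/2$, we find the exact asymptotic minimum and explicit connectivity that comes arbitrarily close to it. These networks use a fraction $2/\pi$ of the sum rule's budget. For weak bursts, we show that evenly spread readouts of low enough dimension can do no better.

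## I. Introduction

Neurons fire irregularly, and this limits the precision of their collective output. Averaging over $N$ independent Poisson neurons leaves a variance of order $1/N$. Inhibitory feedback reduces these fluctuations [1], and tightly balanced networks reach a variance of order $1/N^2$ [2, 3]. In spiking networks of this kind, including those that represent errors in dendrites [4], feedback changes when the neurons fire.

Layer 5 pyramidal cells have another way to adjust their output. A somatic spike that meets a depolarized apical dendrite can trigger a calcium spike and a burst [5]. In the model of Naud and Sprekeler, the soma sets the time of each event and the dendrite sets its size [6].

Teasley and Ocker studied recurrent networks of these cells [7]. With synaptic weights of order $1/N$, they found a mean-field limit in which the neurons are independent marked Poisson processes. One of their networks has recurrent synapses only on the dendrites. Its somatic events are exactly independent and Poisson, at any size and any coupling strength. This raises a question: **how much of the noise in its events can a network cancel by choosing which of them become bursts, and what connectivity does this best?**

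Two other lines of work bear on this question. The first concerns limits on noise suppression in biochemical networks [8–10]. Those limits constrain the variances of individual components when event rates are regulated. Here the rates are fixed, and we need to constrain collective modes.

The second is online vector balancing, in which arriving vectors receive signs that keep their sum small. The self-balancing walk [11] draws its signs with a probability linear in the current error, much as a model dendrite draws its bursts. The result closest to ours is that of Fiedler, Jackson, Lacker and Niles-Weed [12]. They found the exact limit of the terminal sup-norm error for fresh isotropic Gaussian vectors, and solved a quadratic version of the limiting control problem. Their proof does not give an algorithmic guarantee. Our problem is stationary and anisotropic, it reuses one vector per neuron, and its solution must be implemented by fixed synapses.

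Here, we first derive a sum rule for the output covariance of every dendrite-targeting network. We next construct connectivity that approaches it, and find the exact optimum for a class of random readouts. Finally, we show that fast dendrite-targeting interneurons can supply the negative weights.

## II. Approach and model

We measure time in membrane time constants. The somatic event trains $\dot a_j^S$, $j=1,\dots,N$, are independent Poisson processes with rates $r_j>0$ and total rate $R$. An event in neuron $j$ is a burst with probability $g_j(t)$, and then also appears in the dendritic train $\dot a_j^D$. A singlet has weight $1$ and a burst has weight $1+\beta$, with $\beta>0$. The filtered output of neuron $j$ obeys

$$(\partial_t+1)z_j=\dot a_j^S+\beta\dot a_j^D. \tag{1}$$

With the pulse coupling and dendritic transfer function of Ref. [7],

$$v^D=E^D+Jz,\qquad g_j(t)=\min\{\max\{v_j^D(t^-),0\},1\}. \tag{2}$$

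A *network* is a choice of the real matrix $J$ and the drive $E^D$. Every network has a stationary state (Appendix A), and our upper bounds hold in all of its stationary states.

Our lower bounds hold for any *burst rule*. By this we mean any stationary system in which the $\dot a_j^S$ are independent Poisson processes with respect to the full history, and $\dot a_j^D$ has predictable intensity $r_jg_j(t)$ with $0\le g_j\le1$. This allows delays, other transfer functions, and arbitrary circuits of dendrite-targeting interneurons.

For any burst rule,

$$dz_j=[-z_j+r_j(1+\beta g_j)]\,dt+dM_j. \tag{3}$$

The martingales $M_j$ have no common jumps, and their jumps are at most $1+\beta$. The predictable variation of $M_j$ grows at rate $r_jq(g_j)$, where

$$q(g)=1+\beta(2+\beta)g,\qquad \bar q=q(1/2).$$

We write $\langle\cdot\rangle$ for the stationary mean, $\|X\|_2=\langle|X|^2\rangle^{1/2}$, and $p_j=\langle g_j\rangle$. Independent marked Poisson neurons with these rates and burst probabilities have covariance $\Sigma_0=\operatorname{diag}(r_jq(p_j)/2)$. We measure the effect of connectivity by

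$$F=\Sigma_0^{-1/2}\operatorname{Cov}(z)\,\Sigma_0^{-1/2}.$$

A *readout* is a nonzero matrix $W$ with $N$ columns. Up to a constant, $Wz$ is the voltage of a set of downstream cells. Its total variance is

$$V=\big\langle|W(z-\langle z\rangle)|^2\big\rangle.$$

The networks we construct have equal rates $r$ and the *centered drive* $E^D=\frac12\mathbf 1-r(1+\beta/2)J\mathbf 1$. Let $y=z-r(1+\beta/2)\mathbf 1$ and $h=-Jy$, and let $\psi$ clip each coordinate to $[-\frac12,\frac12]$. Then

$$g_j=\tfrac12-\psi(h_j),\qquad dy=[-y-\beta r\psi(h)]\,dt+dM,\qquad V\le\langle|Wy|^2\rangle. \tag{4}$$

## III. A sum rule for output fluctuations

A burst probability can only vary between zero and one. All modes of activity share that range.

**Theorem 1.** *For any burst rule and any orthonormal vectors $e_1,\dots,e_n$, the noise ratios $F_k=e_k^TFe_k$ are positive and satisfy*

$$\sum_{k=1}^n\frac{(F_k-1)^2}{F_k}\le B:=2\beta^2\sum_j\frac{r_jp_j(1-p_j)}{q(p_j)}\le2R\Big(\frac{\beta}{\beta+2}\Big)^2. \tag{5}$$

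*In particular, $\operatorname{tr}(F+F^{-1}-2I)\le B$.*

*Proof.* Let $u=\Sigma_0^{-1/2}(z-\langle z\rangle)$ and $f=\Sigma_0^{-1/2}\big(\beta r_j(g_j-p_j)\big)_j$. By Eq. (3), stationarity of $(e_k\cdot u)^2$ gives

$$F_k-1=\langle(e_k\cdot f)(e_k\cdot u)\rangle.$$

Cauchy–Schwarz gives $(F_k-1)^2\le F_k\langle(e_k\cdot f)^2\rangle$, so $F_k>0$. The sum in Eq. (5) is therefore at most $\langle|f|^2\rangle$. This is at most $B$, because $\operatorname{Var}g_j\le p_j(1-p_j)$. The last inequality follows from $q(p)-(\beta+2)^2p(1-p)=[1-(\beta+2)p]^2$. ∎

This proof combines a covariance balance, as in Ref. [13], with the minimum-power viewpoint of covariance control [14]. The cost $(F_k-1)^2/F_k$ is unchanged when $F_k$ is replaced by $1/F_k$. Suppressing a mode by some factor thus uses as much of the budget $B$ as amplifying it by that factor.

### A. Rank-one connectivity

Two networks with equal rates and centered drive illustrate the two possibilities (Appendix A).

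First, split an even number of neurons into equal pools with labels $s_j=\pm1$, and take $J_{ij}=s_is_j$. The pools compete to burst. This network has a stationary state in which the left side of Eq. (5), for the single mode $s/\sqrt N$, is at least $B-2$. The sum rule is thus sharp to within an additive constant.

Second, take $J_{ij}=-1$ for all $i,j$. Then

$$\frac{R}{4(R+1)}\,\frac1{N^2}\le\operatorname{Var}\Big(\frac1N\sum_jz_j\Big)\le\frac{C(\beta)}{N^2}. \tag{6}$$

Bursts alone achieve the $N^{-2}$ scaling of tightly balanced networks.

### B. Dividing the budget among modes

Let $\lambda_1,\dots,\lambda_n$ be the nonzero squared singular values of $W\Sigma_0^{1/2}$, with right singular vectors $e_k$. Then $V=\sum_k\lambda_kF_k$, and Theorem 1 gives

$$V\ge\mathcal V(\lambda,B):=\min\Big\{\sum_k\lambda_kF_k:\ F_k>0,\ \sum_k\frac{(F_k-1)^2}{F_k}\le B\Big\}. \tag{7}$$

For $B>0$, this convex problem is solved with a Lagrange multiplier $\mu>0$:

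$$F_k=\frac1{1+\gamma_k},\qquad\lambda_k=\mu\gamma_k(\gamma_k+2),\qquad\sum_k\frac{\gamma_k^2}{1+\gamma_k}=B. \tag{8}$$

We call $\Gamma=\operatorname{diag}(\gamma_k)$ the *optimal gains*. They are positive and increase with $B$. Substitution gives

$$\mathcal V=\mu(2\operatorname{tr}\Gamma-B),\qquad B\le\operatorname{tr}\Gamma\le\mathcal V/\mu. \tag{9}$$

We will also use

$$\frac{(\sum_k\sqrt{\lambda_k})^2}{B+2n}\le\mathcal V(\lambda,B)\le\frac{(\sum_k\sqrt{\lambda_k})^2}{B},\qquad\mathcal V(\lambda,tB)\le\frac{\mathcal V(\lambda,B)}t\quad(0<t\le1). \tag{10}$$

The first bound follows from Cauchy–Schwarz and $\sum_k1/F_k\le B+2n$. The other two follow by inserting the trial gains $B\sqrt{\lambda_k}/\sum_l\sqrt{\lambda_l}$ and $t\gamma_k$, respectively.

## IV. Optimal dendrite-targeting connectivity

We next ask how closely a network can approach Eq. (7). The obstacle is that strong feedback saturates the dendrites. Throughout this section the somatic rates all equal $r$.

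### A. Arbitrary readouts

**Theorem 2.** *Let $A=(W^TW)^{1/2}$, $m=\max_jA_{jj}$ and $\ell=1+\log(\|A\|/m)\le1+\log N$. Every burst rule has*

$$V\ge\frac{r}{4(r+1)}\,\frac{(\operatorname{tr}A)^2}{N}. \tag{11}$$

*There are constants $c,C>0$, depending only on $r$ and $\beta$, such that the network $J=-cA/(m\ell)$ with centered drive has*

$$V\le C\,\ell\,Nm^2. \tag{12}$$

We prove this in Appendix B. If $A$ has constant diagonal, then $Nm^2=(\operatorname{tr}A)^2/N$ and the bounds agree up to a factor of order $\ell$. Without feedback, the variance is proportional to $\operatorname{tr}A^2$. With it, the variance is set by the nuclear norm $\operatorname{tr}A$.

The connectivity is proportional to the square root of $W^TW$, the matrix used in spike-coding networks [2]. The same square root and nuclear-norm bound occur in the design of differentially private queries [15].

For example, a translation-invariant readout on a ring has $A$ with constant diagonal. Suppose its $k$th squared singular value is of order $k^{-\alpha}$. Up to logarithms, the smallest fraction of the Poisson variance that remains is of order $1$ for $0\le\alpha<1$, $N^{1-\alpha}$ for $1<\alpha<2$, and $N^{-1}$ for $\alpha>2$.

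### B. Random readouts

For random readouts we can find the constant. Let the columns of $W$ be $\Lambda^{1/2}\xi_j$, where the $\xi_j$ are independent standard Gaussian vectors in $\mathbb R^n$ and $\Lambda=\operatorname{diag}(\Lambda_k)$ is positive. These weights are drawn once and then held fixed. Set

$$\lambda_k=\frac{R\bar q\Lambda_k}{2},\qquad B_*=\frac{\beta^2R}{\pi\bar q}.$$

The budget $B_*$ is $2/\pi$ times that of Theorem 1 at $p_j=1/2$. For a dendritic gain $K>0$, define

$$\chi=2K\int_0^{1/(2K)}e^{-t^2/2}\,dt,\qquad 1-\frac1{24K^2}\le\chi<1.$$

**Theorem 3.** *Fix $\beta$ and $K$, and let $N\to\infty$, allowing $r$, $n$ and $\Lambda$ to depend on $N$. Assume that $n/N\to0$ and that the optimal gains for $(\lambda,B_*)$ satisfy*

$$(1+\max_k\gamma_k)/R\to0. \tag{13}$$

*Then the following hold on sets of readout weights whose probability tends to one.*

*(a) Every sequence of burst rules with $N^{-1}\sum_jp_j\to1/2$ has*

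$$V\ge(1-o(1))\,\mathcal V(\lambda,B_*).$$

*(b) Let $\Gamma$ be the optimal gains for $(\lambda,\chi^2B_*)$. The network with centered drive and*

$$J_{ij}=-\frac{\sqrt{2\pi}\,K}{\chi\beta R}\;\xi_i^T\Gamma\xi_j \tag{14}$$

*has $N^{-1}\sum_jp_j\to1/2$ and*

$$V\le(\chi^{-2}+o(1))\,\mathcal V(\lambda,B_*).$$

We prove this in Appendix C. Since $\chi\to1$ as $K\to\infty$, fixed linear synapses come arbitrarily close to the best causal rule at this burst probability. Already $K=1$ is within $9\%$ of it. The factor $2/\pi$ is the squared mean absolute value of a standard Gaussian, as in the drift constraint of Ref. [12].

Condition (13) says that the budget is large and no single mode takes a finite fraction of it. It places no bound on the ratio of the largest to the smallest $\Lambda_k$.

At fixed $r$, the condition holds whenever $\max_k\sqrt{\Lambda_k}=o(\sum_k\sqrt{\Lambda_k})$. This follows from $\gamma_k\le\sqrt{\lambda_k/\mu}\le1/F_k$ and $\sum_k1/F_k\le B_*+2n$. By Eq. (10), the minimum variance is then

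$$V_{\min}\sim\frac{\pi}{2}\,\frac{\bar q^{\,2}}{\beta^2}\Big(\sum_k\sqrt{\Lambda_k}\Big)^2. \tag{15}$$

Without feedback the variance is asymptotic to $\frac12Nr\bar q\sum_k\Lambda_k$. With optimal feedback, it depends on neither the number of neurons nor their rate.

### C. Weak bursts

A structured readout need not give its dendrites Gaussian inputs, so it might use more than $2/\pi$ of the budget. For weak bursts, we can exclude this if the readout is evenly spread and its dimension is not too large.

**Theorem 4.** *Let $W$ have rank $n$, singular values $s_k$ and right singular vectors $e_k$. Set $\lambda_k=rs_k^2/2$ and $B_0=\beta^2R/\pi$. Let $F_k$ solve Eq. (8) for $(\lambda,B_0)$, and define*

$$L=N\max_j\frac{\sum_ke_{kj}^2/F_k}{\sum_k1/F_k},\qquad\varepsilon=\frac{\beta L}{\sqrt\pi}\Big(1+\frac{2n}{B_0}\Big).$$

*If $\varepsilon\le1/2$, every burst rule has $V\ge(1+\varepsilon)^{-2}\,\mathcal V(\lambda,B_0)$.*

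Here $L\ge1$ measures how unevenly the readout uses the neurons. Fourier modes have $L\le2$.

For the same singular values, the random-readout formula of Theorem 3 gives $\mathcal V(\bar q\lambda,B_0/\bar q)\le\bar q^{\,2}\mathcal V(\lambda,B_0)$. So as $\beta\to0$ with $L$ bounded and $n=O(\beta^2R)$, no readout improves on that formula by more than a factor $1+O(\beta)$, whatever the burst probabilities. The proof transports the unknown stationary distribution onto a Gaussian (Appendix D).

## V. Excitatory-inhibitory networks

The connectivities above have negative entries, while pyramidal cells are excitatory. Somatostatin-positive (SOM) interneurons target the dendrite and leave the somatic events unchanged, so our lower bounds already cover them. They can also supply the negative weights.

Given a network $(J,E^D)$, let $c=\max_{ij}|J_{ij}|$. Add one SOM cell with Poisson intensity $\max(v_I,0)$ and filtered spike train $z_I$. For $\delta>0$, set

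$$\eta=\sum_jz_j-\delta z_I,\qquad v_I=\delta^{-2}\eta,\qquad v^D=E^D+Jz+c\,\eta\mathbf 1. \tag{16}$$

The pyramidal output weights are now $J_{ij}+c\ge0$ and $\delta^{-2}$. The SOM output weights are $-c\delta$ and $-\delta^{-1}$.

**Proposition 5.** *The pyramidal–SOM network (16) has a stationary state. As $\delta\to0$ at fixed $N$, the stationary laws of $z$ are tight. Every limit point is a stationary law of the network $(J,E^D)$, and second moments converge along with the laws.*

We prove this in Appendix E. The variance bounds above therefore carry over, in this limit, to networks that obey Dale's law.

## VI. Discussion

We studied how far recurrent connectivity can reduce output noise when it controls only the sizes of events. The total change in the covariance spectrum is limited by a budget proportional to the number of events per membrane time constant. A low-dimensional readout can concentrate that budget and reach the variance scaling of a tightly balanced network. A high-dimensional readout must divide it. For the random readouts of Theorem 3, Eq. (8) gives the best division and Eq. (14) implements it.

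This precision cannot be detected from event times, which have no correlations of any order. It lies in the assignment of bursts to events. Redrawing the burst labels independently, with the same probabilities, returns the covariance exactly to $\Sigma_0$. The same comparison could be made in population recordings that distinguish singlets from bursts.

### Limitations and future directions

Our constructions use equal and constant somatic rates, instantaneous synapses, self-connections and a tuned dendritic drive. Strong suppression uses weights beyond the $1/N$ scaling of Ref. [7]. The lower bounds remain valid with delays, but we expect delays to raise the optimum, as they do in point-neuron networks [3]. The SOM construction uses an interneuron rate of order $R/\delta$, and we have not determined the optimum at a fixed interneuron rate.

We do not know whether the logarithm in Theorem 2 is ever necessary. The exact constant also remains open for readouts of dimension proportional to $N$, and for a prescribed burst probability other than $1/2$.

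## Appendix A: Stationary states and rank-one networks

In a stationary state, $z_j$ is at most $1+\beta$ times a Poisson shot noise. All its moments are therefore finite, with bounds independent of the burst rule. This justifies setting the mean drift of each test function below to zero. For a network, $z$ is a Feller process, and the same domination makes its time averages tight. A stationary law then exists by the Krylov–Bogoliubov argument.

*Competing pools.* Let $X=\sum_js_jz_j$, so that $g_j=\frac12+s_j\psi(X)$. We compute the contribution of events to the drift of $|X|$, taking $X\ge0$ by symmetry.

- If $X\ge\frac12$, upward jumps have size $1+\beta$ and downward jumps have size $1$. Each occurs at rate $R/2$, so they contribute at least $\beta R/2$.
- If $X<\frac12$, every downward jump crosses zero. The contribution is $\frac R2(2+\beta-2X)\ge\beta R/2$.

The leak contributes $-|X|$, so $\langle|X|\rangle\ge\beta R/2$. Averaging a stationary law with its image under exchange of the pools gives a stationary law with $\langle X\rangle=0$ and $p_j=\frac12$. For $e_1=s/\sqrt N$,

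$$F_1=\frac{2\langle X^2\rangle}{R\bar q}\ge\frac{\beta^2R}{2\bar q}=B.$$

Hence $(F_1-1)^2/F_1\ge B-2$.

*Uniform negative feedback.* Let $X=\sum_jy_j$, so that $h_j=X$. For a jump of size $\omega$, the second-order Taylor remainder of $|X|^3$ is at most $3\omega^2(|X|+\omega)$. Stationarity of $|X|^3$ then gives

$$\beta\langle X^2|\psi(X)|\rangle\le(1+\beta)^2\big(\langle|X|\rangle+1+\beta\big).$$

Since $X^2|\psi(X)|\ge X^2/2-1/8$, we obtain $\langle X^2\rangle\le C(\beta)$. The lower bound in Eq. (6) follows from Eqs. (7) and (10) with $n=1$, $\lambda_1\ge R/2$ and $B\le2R$.

## Appendix B: Arbitrary readouts

Equation (11) follows from Eqs. (7) and (10), since $\Sigma_0\succeq(r/2)I$, $B\le2Nr$ and $n\le N$.

For the upper bound, we compare the network with a linear system driven by the same martingale. The comparison uses the monotonicity of saturation, a standard tool in control theory [16]. Constants here depend only on $r$ and $\beta$.

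Let $G=\kappa A/m$ with $0<\kappa\le1$, and take $J=-G/(\beta r)$. Define

$$\tilde y(t)=\int_{-\infty}^te^{-(t-s)(I+G)}dM(s),\qquad\tilde h=\frac{G\tilde y}{\beta r},\qquad x=\tilde h-\psi(\tilde h).$$

Since $0\preceq Ge^{-s(I+G)}\preceq G$, every entry of $Ge^{-s(I+G)}$ is at most $\kappa$ in magnitude. So $\tilde h_j(0)$ is the terminal value of a martingale with jumps at most $C\kappa$. Its predictable variation is at most

$$C\,[G^2(I+G)^{-1}]_{jj}\le C\kappa.$$

A martingale started at zero, with jumps at most $a$ and predictable variation at most $\sigma^2$, exceeds $t$ in magnitude with probability at most $2\exp[-t^2/(2\sigma^2+2at)]$ [17]. Thus $P(|\tilde h_j|>t)\le2e^{-c_1t/\kappa}$ for $t\ge\frac12$, and

$$\langle|\tilde h|^2\rangle\le C\kappa N,\qquad\langle|x|^2\rangle\le C\kappa^2Ne^{-c_1/(2\kappa)}. \tag{B1}$$

The difference $\Delta=y-\tilde y$ is stationary and has no jumps:

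$$\dot\Delta=-\Delta-\beta r\,[\psi(h)-\psi(\tilde h)-x].$$

We have $G\Delta=\beta r(h-\tilde h)$, and $\psi$ is nondecreasing. Stationarity of $\Delta^TG\Delta$ therefore gives

$$\langle\Delta^TG\Delta\rangle\le(\beta r)^2\langle(h-\tilde h)\cdot x\rangle.$$

Together with $|G\Delta|^2\le\|G\|\,\Delta^TG\Delta$, this yields $\|h-\tilde h\|_2\le\|G\|\,\|x\|_2$.

Choose $\kappa=\min(1,c_1/4)/\ell$. Since $\|G\|\le e^\ell$, Eq. (B1) gives $\langle|h|^2\rangle\le C\kappa N$. Finally,

$$V\le\langle|Ay|^2\rangle=(\beta rm/\kappa)^2\langle|h|^2\rangle\le C\ell Nm^2.\qquad∎$$

## Appendix C: Random readouts

Constants here depend only on $\beta$ and $K$.

### 1. Uniform averages over neurons

**Lemma.** *If $n/N\to0$, then for $i=0,1,2$,*

$$\sup_{H,\,|\theta|=1}\Big|\frac1N\sum_j\mathbf 1_H(\xi_j)(\xi_j\cdot\theta)^i-\mathbb E\,\mathbf 1_H(\xi)(\xi\cdot\theta)^i\Big|\to0$$

*in probability. Here $H$ ranges over half-spaces and $\mathbb R^n$, and $\mathbb E$ is the Gaussian mean.*

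*Proof.* We use two standard facts [18]. The empirical covariance of the $\xi_j$ tends to $I$ in operator norm. Empirical probabilities converge uniformly over intersections of two half-spaces, since this class has VC dimension $O(n)=o(N)$.

Let $s=\xi\cdot\theta$, and let $s_a$ be $s$ clipped to $[-a,a]$, with $a\ge1$. Writing $s_a$ and $s_a^2$ as integrals of half-space indicators proves the claim with $s_a$ in place of $s$. For $i=1,2$, the clipping error is at most $s^2-s_a^2$. By the two facts, its empirical mean converges uniformly to $\mathbb E(s^2-s_a^2)$. This vanishes as $a\to\infty$. ∎

We have $\psi(x)=\int_{-1/2}^{1/2}\mathbf 1\{x>t\}\,dt-\frac12$, and $\psi$ is odd. So there are numbers $\epsilon=\epsilon_N\to0$ such that, with probability tending to one, the following hold for all $w\in\mathbb R^n$:

$$\Big\|\frac1N\sum_j\xi_j\xi_j^T-I\Big\|\le\epsilon,\qquad\frac1N\sum_j|\xi_j\cdot w|\le\big(\sqrt{2/\pi}+\epsilon\big)|w|, \tag{C1}$$

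$$\Big|\frac1N\sum_j\psi(K\xi_j\cdot w)\Big|\le\epsilon,\qquad\Big\|\frac1N\sum_j\psi(K\xi_j\cdot w)\,\xi_j\xi_j^T\Big\|\le\epsilon, \tag{C2}$$

$$|\hat b(w)-b(w)|\le\epsilon. \tag{C3}$$

Here, with $Z$ a standard Gaussian,

$$\hat b(w)=\frac{\sqrt{2\pi}}{\chi N}\sum_j\xi_j\psi(K\xi_j\cdot w),\qquad b(w)=\phi(|w|)\frac w{|w|},\qquad\phi(\rho)=\frac{\sqrt{2\pi}}\chi\,\mathbb E[Z\psi(K\rho Z)].$$

The function $\phi$ is bounded, concave and strictly increasing, with $\phi(0)=0$. Gaussian integration by parts gives $\phi(1)=1$. Hence

$$\phi(\rho)\ge\min(\rho,1),\qquad|\phi(\rho)-\rho|\le|\rho-1|. \tag{C4}$$

### 2. Lower bound

Let $\Gamma,\mu$ solve Eq. (8) for the budget $B_*$. The standard deviation of $\xi^T\Gamma\xi$ is $(2\operatorname{tr}\Gamma^2)^{1/2}$, which is $o(\operatorname{tr}\Gamma)$ by Eqs. (9) and (13). By Markov's inequality, we may also assume that

$$\frac1N\sum_j|\xi_j^T\Gamma\xi_j-\operatorname{tr}\Gamma|=o(\operatorname{tr}\Gamma).$$

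Set $u=(R\bar q/2)^{-1/2}\sum_j\xi_j(z_j-\langle z_j\rangle)$. Then

$$V=\sum_k\lambda_k\langle u_k^2\rangle=\mu\,\big\langle|\Gamma u|^2+2u^T\Gamma u\big\rangle. \tag{C5}$$

Stationarity of $u^T\Gamma u$, together with $\langle u\rangle=0$, gives

$$\langle u^T\Gamma u\rangle=\frac1N\sum_j\frac{q(p_j)}{\bar q}\,\xi_j^T\Gamma\xi_j+\frac{\sqrt{2\pi B_*}}N\sum_j\big\langle(g_j-\tfrac12)\,\xi_j\cdot\Gamma u\big\rangle.$$

The first term is $(1+o(1))\operatorname{tr}\Gamma$, because $q$ is affine and the mean of the $p_j$ tends to $\frac12$. By Eq. (C1), the second is at least

$$-(1+o(1))\sqrt{B_*}\,\langle|\Gamma u|\rangle\ge-\tfrac12\langle|\Gamma u|^2\rangle-\tfrac12(1+o(1))B_*.$$

So $V/\mu\ge2\operatorname{tr}\Gamma-B_*-o(\operatorname{tr}\Gamma)$. Equation (9) now proves part (a).

### 3. Dynamics of the proposed network

Now let $\Gamma,\mu$ solve Eq. (8) for $B'=\chi^2B_*$. These gains are smaller, so Eq. (13) still holds. Set

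$$u=(R\bar q/2)^{-1/2}\sum_j\xi_jy_j,\qquad w=\Gamma u/\sqrt{B'},\qquad\rho=|w|,\qquad T_s=e^{-s(I+\Gamma)}.$$

The connectivity (14) gives $h_j=K\xi_j\cdot w$. By Eq. (C2), the mean burst probability tends to $\frac12$. Equation (4) becomes

$$du=\big[-u-\sqrt{B'}\,\hat b(w)\big]dt+d\mathcal M. \tag{C6}$$

By Eqs. (C1) and (C2), the predictable covariation of the martingale $\mathcal M$ grows at rate

$$\frac2N\sum_j\frac{q(g_j)}{\bar q}\,\xi_j\xi_j^T=2I+O(\epsilon) \tag{C7}$$

in operator norm.

An event of weight $\omega$ in neuron $j$ moves $w$ by $\omega d_j$, where $d_j=\Gamma\xi_j/\sqrt{B'R\bar q/2}$. Define

$$\Omega_i=r\sum_j\int_0^\infty|T_sd_j|^i\,ds.$$

Equations (8) and (C1) give $\Omega_2\le(1+\epsilon)/\bar q$. A centered Gaussian vector satisfies $\mathbb E|d|^4\le3(\mathbb E|d|^2)^2$, and $\operatorname{tr}\Gamma^2\le(1+\max_k\gamma_k)B'$. Therefore

$$\mathbb E\,\Omega_4\le6(1+\max_k\gamma_k)/R\to0,$$

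and we may also assume that $\Omega_4\to0$.

We will show that $\rho\to1$. At $\rho=1$ we have $b(w)=w$, so the saturating dendrites collectively act as the linear feedback $-\Gamma u$.

### 4. A moment bound

The gains may span many orders of magnitude, so we use the test function

$$Q(w)=\int_0^\infty|T_sw|^4\,ds=\sum_{k,l}\frac{w_k^2w_l^2}{2(2+\gamma_k+\gamma_l)}.$$

The drift of $w$ is $-(I+a\Gamma)w-\Gamma\zeta$, where $a=\phi(\rho)/\rho\ge\min(1,1/\rho)$ and $|\zeta|\le\epsilon$. Its two parts satisfy

$$\nabla Q\cdot(I+a\Gamma)w=\sum_{k,l}\frac{2+a(\gamma_k+\gamma_l)}{2+\gamma_k+\gamma_l}\,w_k^2w_l^2\ge\min(\rho^4,\rho^3)\ge\rho^3-1,$$

$$|\nabla Q\cdot\Gamma\zeta|=\Big|\sum_{k,l}\frac{2\gamma_k\zeta_kw_kw_l^2}{2+\gamma_k+\gamma_l}\Big|\le2\epsilon\rho^3.$$

For any vectors $x,d$,

$$|x+d|^4-|x|^4-4|x|^2x\cdot d\le8|x|^2|d|^2+3|d|^4.$$

The jump remainders thus add at most $C(\Omega_2\rho^2+\Omega_4)$ to the drift of $Q$. Stationarity gives $(1-2\epsilon)\langle\rho^3\rangle\le C(1+\langle\rho^2\rangle)$, and hence

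$$\langle\rho^3\rangle\le C. \tag{C8}$$

### 5. Comparison with linear feedback

Define $\tilde u(t)=\int_{-\infty}^tT_{t-s}\,d\mathcal M(s)$, $\tilde w=\Gamma\tilde u/\sqrt{B'}$ and $\tilde\rho=|\tilde w|$. Then $\tilde w(0)=X(0)$ for the martingale

$$X(t)=B'^{-1/2}\int_{-\infty}^t\Gamma T_{-s}\,d\mathcal M(s),\qquad t\le0.$$

We have $\tilde\rho(0)^2=2\int X(t^-)\cdot dX(t)+[X]$, where $[X]$ is the sum of the squared lengths of the jumps. By Eqs. (8) and (C7), the compensator of $[X]$ is $1+O(\epsilon)$. The mean square difference between $[X]$ and its compensator is at most $(1+\beta)^4\Omega_4\to0$.

To bound the stochastic integral, let $\sigma_k=\gamma_k^2/[(1+\gamma_k)B']$. These weights sum to one, and their maximum tends to zero by Eq. (13). Equation (C7) gives $\langle X_k(t)^2\rangle\le C\sigma_k$. The variance of the integral is then at most

$$C\sum_k\sigma_k\int_{-\infty}^0\frac{\gamma_k^2}{B'}\,e^{2(1+\gamma_k)t}\,dt\le C\sum_k\sigma_k^2\to0.$$

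Hence $\tilde\rho\to1$ in $L^2$.

The difference $\Delta=u-\tilde u$ obeys $\dot\Delta=-\Delta-\sqrt{B'}\,[\hat b(w)-\tilde w]$. Stationarity of $\Delta^T\Gamma\Delta$ gives

$$\big\langle(w-\tilde w)\cdot(\hat b(w)-\tilde w)\big\rangle\le0.$$

By Eqs. (C3), (C4) and (C8),

$$\big\langle(w-\tilde w)\cdot(b(w)-b(\tilde w))\big\rangle\le\big\langle|w-\tilde w|\,(\epsilon+|\tilde\rho-1|)\big\rangle\to0.$$

Since $w\cdot\tilde w\le\rho\tilde\rho$, the integrand on the left is at least $(\rho-\tilde\rho)(\phi(\rho)-\phi(\tilde\rho))\ge0$. The function $\phi$ is strictly increasing and does not depend on $N$, so $\rho\to1$ in probability. With Eqs. (C3) and (C8), this gives

$$\langle\rho^2\rangle\to1,\qquad\langle w\cdot\hat b(w)\rangle\to1.$$

### 6. Readout variance

By Eqs. (C6) and (C7), stationarity of $u^T\Gamma u$ gives

$$\langle u^T\Gamma u\rangle=(1+O(\epsilon))\operatorname{tr}\Gamma-B'\langle w\cdot\hat b(w)\rangle=\operatorname{tr}\Gamma-B'+o(\operatorname{tr}\Gamma).$$

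Expanding $\langle|Wy|^2\rangle$ as in Eq. (C5) and using Eq. (9),

$$V\le\mu\big(B'\langle\rho^2\rangle+2\langle u^T\Gamma u\rangle\big)=(1+o(1))\,\mathcal V(\lambda,B').$$

By Eq. (10), $\mathcal V(\lambda,B')\le\chi^{-2}\mathcal V(\lambda,B_*)$. This proves part (b). ∎

## Appendix D: Transport bound for weak bursts

We adapt the transport method for Gaussian inequalities [19] to a stationary jump process. Let $\Gamma,\mu$ solve Eq. (8) for $(\lambda,B_0)$, and write $\mathcal V=\mathcal V(\lambda,B_0)$. Define

$$u_k=\sqrt{2/r}\;e_k\cdot(z-\langle z\rangle),\qquad d_j=\sqrt{2/r}\,(e_{kj})_k,\qquad\eta_j=\Gamma d_j,\qquad\Theta=\Gamma^2(I+\Gamma)^{-1}.$$

Then Eq. (C5) holds, $r\sum_jd_jd_j^T=2I$, and $\operatorname{tr}\Theta=B_0$. The definitions of $L$ and $\varepsilon$ give

$$\nu_j:=\eta_j^T\Theta^{-1}\eta_j=d_j^T(I+\Gamma)d_j\le\frac{2L(B_0+2n)}R=2\varepsilon\sqrt{B_0/R}\le2\varepsilon^2\le1. \tag{D1}$$

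Let $Y\sim\mathcal N(0,\Theta)$. By the Brenier–McCann theorem [20], there is a convex function $\Phi$ on $\mathbb R^n$ such that $\nabla\Phi(Y)$ has the law of $u$. Using independent randomization, we draw $Y$ from $u(0)$ so that $u(0)=\nabla\Phi(Y)$. By convexity, $\Phi(Y)$ lies between an affine function of $Y$ and $\Phi(0)+u(0)\cdot Y$, so it is integrable.

Fix $t>0$. Let $\eta=\eta_j$ if the only event in $(0,t]$ belongs to neuron $j$, and let $\eta=0$ otherwise. This vector is independent of $(u(0),Y)$. The Legendre transform $\Phi^*$ satisfies

$$\Phi^*(u(0))=u(0)\cdot Y-\Phi(Y),\qquad\Phi^*(u(t))\ge u(t)\cdot(Y+\eta)-\Phi(Y+\eta).$$

The two left sides have the same finite mean, so

$$\big\langle(u(t)-u(0))\cdot Y\big\rangle+\langle u(t)\cdot\eta\rangle\le\langle\Phi(Y+\eta)-\Phi(Y)\rangle. \tag{D2}$$

The drift of $u$ is $-u+\beta r\sum_j(g_j-p_j)d_j$. Since $Y$ is centered and Gaussian, at every time $s$,

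$$\Big|\beta r\sum_j\langle(g_j(s)-p_j)\,d_j\cdot Y\rangle\Big|\le\frac{\beta r}2\sum_j\langle|d_j\cdot Y|\rangle=\frac{\beta r}{\sqrt{2\pi}}\sum_j\sqrt{d_j^T\Theta d_j}\le B_0.$$

The first term of Eq. (D2) is thus at least $-t\langle u\cdot Y\rangle-tB_0-o(t)$, where $u=u(0)$. Every event has weight at least one and $\langle u\rangle=0$, so the second term is at least $2t\operatorname{tr}\Gamma-o(t)$. Dividing by $t$ and letting $t\to0$,

$$\mathcal V/\mu=2\operatorname{tr}\Gamma-B_0\le\langle u\cdot Y\rangle+r\sum_j\langle\Phi(Y+\eta_j)-\Phi(Y)\rangle. \tag{D3}$$

Let $l_j=\eta_j^T\Theta^{-1}Y$, which has variance $\nu_j$. Shifting the Gaussian density gives

$$\langle\Phi(Y+\eta_j)-\Phi(Y)\rangle=\int_0^1\big\langle(u\cdot\eta_j)\,e^{sl_j-s^2\nu_j/2}\big\rangle\,ds.$$

The exponential differs from $1+sl_j$ by a variable of $L^2$ norm $(e^{s^2\nu_j}-1-s^2\nu_j)^{1/2}\le s^2\nu_j$. The terms $1+sl_j$ contribute $\langle u^T(I+\Gamma)Y\rangle$ to the sum in Eq. (D3). The remainders contribute at most

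$$\frac r3\sum_j\nu_j\|u\cdot\eta_j\|_2\le\frac{2\varepsilon}3\sqrt{B_0/R}\,\sqrt{2R}\,\|\Gamma u\|_2\le\frac\varepsilon\mu\sqrt{\mathcal VV}.$$

Here we used Eq. (D1), $B_0\le\mathcal V/\mu$ and $\|\Gamma u\|_2^2\le V/\mu$. Finally, Eq. (8) and Cauchy–Schwarz give

$$\langle u^T(2I+\Gamma)Y\rangle\le\frac1\mu\sum_k\lambda_k\sqrt{F_k}\,\|u_k\|_2\le\frac1\mu\sqrt{\mathcal VV}.$$

So Eq. (D3) implies $\mathcal V\le(1+\varepsilon)\sqrt{\mathcal VV}$, which proves Theorem 4. ∎

## Appendix E: SOM inhibition

An SOM spike requires $\eta>0$ and lowers $\eta$ by $\delta$. Between spikes, $\eta$ decays toward zero. The process is therefore nonexplosive, and the set $-\delta\le\eta\le\sum_jz_j$ is invariant and absorbing. The jump rates are continuous, so a stationary law exists as in Appendix A.

Stationarity of $\eta$ gives

$$\delta^{-1}\langle\max(\eta,0)\rangle=-\langle\eta\rangle+\sum_jr_j(1+\beta p_j)\le\delta+(1+\beta)R.$$

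Hence $\langle|\eta|\rangle=O(\delta)$.

Let $\mathcal L$ be the generator of the network $(J,E^D)$. The burst probabilities from Eq. (16) differ from those of Eq. (2) by at most $c|\eta|$. So $\langle\mathcal L\varphi(z)\rangle=O(\delta)$ for every compactly supported $C^1$ function $\varphi$.

Shot-noise domination makes the laws of $z$ tight, with uniformly integrable second moments. Every limit law thus satisfies $\langle\mathcal L\varphi\rangle=0$. These test functions form a core, because $\mathcal L$ is a bounded perturbation of the generator of linear decay. Every limit law is therefore stationary [21]. ∎
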